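# The Arithmetic Cost of Optimizing from Separation in Variable Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a convex set that depends on $n$ real numbers and lies in a known box in $\mathbf R^d$. Suppose that a separation oracle returns each violated inequality together with a straight-line program, of length at most $r$, that computes its coefficients from these numbers. We show that a linear function can then be optimized exactly with a number of oracle calls and real arithmetic operations that is polynomial in $n$, $d$ and $r$. The operations are chosen by a Boolean controller that uses polynomial space but possibly exponential time. Thus we obtain a polynomial bound on the arithmetic, and not a strongly polynomial algorithm.

In this model, the theorem of Norton, Plotkin and Tardos on linear separation algorithms holds in variable dimension. For unrestricted separation algorithms the corresponding statement is false. We give a family of intervals with integer endpoints that can be separated, but not optimized over, with a bounded number of arithmetic operations.

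## 1 Introduction

The equivalence of separation and optimization [10] is the main general tool for solving linear programs with exponentially many inequalities. The number of arithmetic operations in this reduction grows with the length of the coefficients. Frank and Tardos [8] removed the dependence on the objective function. Dadush, Végh and Zambelli [5] gave an exact algorithm for real data, whose running time depends on a condition number of the system. They also note that no strongly polynomial algorithm exists for an unrestricted oracle. For explicitly listed inequalities, a strongly polynomial algorithm was given by OpenAI in 2026; see Li, Tang and Fang [12] for an account and a faster version. Its running time grows with the number of inequalities.

Norton, Plotkin and Tardos [15] obtained bounds independent of the numbers by looking inside the separation algorithm. Suppose that it is linear in the query point, runs in time $t$ and makes $q$ comparisons. They showed that one can then optimize in $O(q^dt)$ time when the dimension $d$ is fixed. Cohen and Megiddo [4] obtained related results, and Toledo [18] treated polynomial comparisons, also in fixed dimension. The authors of [15] pointed out that their theorem, if true in variable dimension, would give a strongly polynomial algorithm for linear programming. Now that this consequence is known, it is natural to return to the statement itself.

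In this paper we settle the arithmetic part of the question. We count additions, subtractions, multiplications, divisions and comparisons of real numbers, and call these *operations*. The next operation is chosen by a *controller*, a Turing machine that sees only discrete information, such as the outcomes of comparisons. The count of operations is thus the depth of an algebraic computation tree.

We measure an inequality by the length of a straight-line program that computes it from the data. An integer with $\varphi$ bits has a program of length $O(\varphi)$, so this measure extends binary length. It also assigns small complexity to products and determinants of arbitrary real data. Our main result, Theorem 2.4, says that polynomially many operations suffice for exact optimization in a box, provided the oracle supplies a short program with every inequality. Nothing else needs to be known about the oracle or about its list of inequalities. We deduce that a linear separation algorithm with $t$ operations yields an optimization algorithm with $(dt)^{O(1)}$ operations, for any closed convex set.

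These results fall short of a strongly polynomial algorithm, because we can bound only the space of the controller by a polynomial. Whether its time can be made polynomial remains open. The results do show that no lower bound on the number of operations can refute the variable-dimension statement, and that any refutation in the real-number model would prove $\mathrm P\ne\mathrm{PSPACE}$. In contrast, we show unconditionally that a general strongly polynomial separation algorithm need not yield a strongly polynomial optimization algorithm.

The closest earlier results concern locating a point in an exponentially large arrangement. Meyer auf der Heide [14] did this with polynomially many operations for hyperplanes with small integer coefficients. Fournier and Koiran [7] showed that a polynomial-space controller suffices for this task. Our tests involve determinants of polynomials in the data, so these results do not apply. For nonlinear polynomials, Grigoriev [9] bounded the number of comparisons, but his method multiplies exponentially many polynomials together. The resulting transfer theorem of Koiran and Perifel [11] therefore needs a hypothesis on arithmetic circuits.

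We avoid locating the data in the arrangement. Instead, we predict the outcomes of all tests and run a cutting-plane method on the predictions. We show that every table of predictions, even an inconsistent one, quickly leads either to a certified answer or to a specific wrong entry. The halving method of Barzdin and Freivalds [1] and Littlestone [13] then bounds the number of tables needed. The cutting-plane method is a finite version of the centerpoint method; see Basu and Oertel [2]. We choose its query points as vertices of a fixed arrangement, so that the family of tests does not grow.

Section 2 proves the main theorem. Section 3 applies it to linear separation algorithms and gives the converse reduction. Section 4 treats unrestricted separation algorithms.

## 2 Optimization with Described Inequalities

We first give the definitions and two lemmas. We then describe a procedure that works from a table of predictions, and turn it into an optimization algorithm.

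The *data* is a vector $a\in\mathbf R^n$, which includes the objective function $c\in\mathbf R^d$. A *program* is a sequence of additions, subtractions, multiplications and divisions that starts from $0$, $1$ and the entries of $a$. Division by zero gives zero. A program *describes* an inequality $hx\le\beta$ by designating the values that serve as its coefficients.

For use in Section 3, we let right-hand sides and coordinates of points lie in an ordered vector space $V$. This is either $\mathbf R$, or $\mathbf R^3$ with the lexicographic order. In the second case a program designates three values for $\beta$. The vectors $h$ and $c$ are always real.

We optimize inside a box $-\Omega\le x_i\le\Omega$, where the components of $\Omega>0$ are part of the data. By changing the signs of variables, we may assume that $c\ge0$.

Fix $r\ge\max(n,d^2,2)$, and let $\mathcal H$ be the finite set of descriptions of inequalities by programs of length at most $r$. An *oracle of complexity $r$* takes a point $z$ of the box. It either accepts $z$ or returns a member of $\mathcal H$ that $z$ violates. We extend the oracle to points outside the box by returning a violated box inequality.

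A *state* $B$ is a $d$-tuple of members of $\mathcal H$, regarded as a system $A_Bx\le b_B$. There are at most $2^\ell$ states, where $\ell=O(dr\log r)$. The *vertex* of $B$ is $v_B=A_B^{-1}b_B$ if $A_B$ is nonsingular, and $v_B=0$ otherwise. In the nonsingular case, let $u_1,\dots,u_d$ be the columns of $A_B^{-1}$, and put $w_i=(cu_i,u_i)$.

We call $B$ a *basis* if $A_B$ is nonsingular and every $w_i$ is lexicographically positive. The state $B_0$ formed by the inequalities $x_i\le\Omega$ is a basis. Write $B'\prec B$ if $B'$ is a basis and one of the following holds:

- $B$ is not a basis;
- $(cv_{B'},v_{B'})$ is lexicographically smaller than $(cv_B,v_B)$.

This relation is irreflexive and transitive. The next lemma is one step of the lexicographic dual simplex method.

**Lemma 2.1** *Let $B$ be a basis.*

*(a) Every point $x$ that satisfies $B$ has $cx\le cv_B$.*

*(b) Suppose that $v_B$ violates $hx\le\beta$. Given the coefficients, $O(d^3)$ operations suffice either to find a basis $B'\prec B$ among these $d+1$ inequalities, or to certify that they have no common solution.*

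*Proof:* A point satisfying $B$ has the form $v_B-\sum_i\theta_iu_i$ with all $\theta_i\ge0$. Since $cu_i\ge0$, this gives (a).

For (b), put $\lambda_i=hu_i$. If every $\lambda_i\le0$, add to $hx\le\beta$ the rows of $B$ with multipliers $-\lambda_i$. The result is $0\le\beta-hv_B$, which is false.

Otherwise choose $i$ with $\lambda_i>0$ for which $w_i/\lambda_i$ is lexicographically least, and replace row $i$ by the new inequality. The new vectors are $w_i/\lambda_i$ and $w_j-\lambda_jw_i/\lambda_i$ for $j\ne i$. They are nonzero by linear independence, and lexicographically positive by the choice of $i$. The new vertex is $v_B-u_i(hv_B-\beta)/\lambda_i$, so the new basis precedes $B$. ∎

We call this subroutine PIVOT, and let it check its own hypotheses. From now on, $h$ denotes a member of $\mathcal H$, including its right-hand side. A *test* is one of the following statements about the data, where $B$ and $W$ are states:
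$$
v_B\text{ violates }h,\qquad cv_B>cv_W,\qquad B\prec W.
$$
Each test, and each call of PIVOT, takes $O(dr)$ operations, including the evaluation of the programs. A *table* assigns a truth value to every test. It is *realizable* if all its entries are correct for some $a\in\mathbf R^n$.

**Lemma 2.2** *There are $2^{O(ndr\log r)}$ realizable tables.*

*Proof:* Evaluate each test by a computation tree of depth $O(dr)$ that compares every divisor with zero. Each compared number is a quotient of two polynomials in $a$ of degree $2^{O(dr)}$. There are $2^{O(\ell)}$ tests, and hence $2^{O(dr\log r)}$ such polynomials in all. Their signs determine the table. By the bound of Warren [19], as extended to zero signs by Pollack and Roy [16], $M$ polynomials of degree at most $D$ in $n$ variables have $(O(MD))^n$ sign patterns. ∎

We now describe the procedure ATTEMPT, shown in Figure 1. It receives an arbitrary table $\pi$, whose entries we call *predictions*. To *verify* a test means to evaluate it on the actual data. If the outcome differs from the prediction, the procedure stops and reports this *mistake*.

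The procedure keeps a set $K$ of known inequalities and a set $Y$ of states whose vertices have been accepted. A state $W$ is *live* if $\pi$ predicts that $v_W$ satisfies all of $K$ and that $cv_W>cv_B$ for all $B\in Y$. Let $L$ be the set of live states. It is determined by $\pi$, $K$ and $Y$, so maintaining it costs no operations.

The subroutine LOWEST takes a set $G\subseteq\mathcal H$ that contains the box inequalities. Among the states formed from $G$, it chooses a state $B$ that is minimal in the predicted relation $\prec$. It then verifies the test $B_0\prec B$, which is predicted to be false. If there is no mistake, then $B$ is a basis, and LOWEST returns it.

```
procedure ATTEMPT(π);

  If the predicted relation ≺ is not irreflexive and transitive,
    verify the at most three tests that show this.
  K := the box inequalities;  Y := ∅.

  While L is nonempty:
    G := the members of H predicted to be violated by the
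         vertices of fewer than |L|/(2d+2) live states.
    B := LOWEST(G).  Submit v_B to the oracle.

    Case 1: The oracle returns h ∉ G.  Add h to K.

    Case 2: The oracle returns h ∈ G.  Call PIVOT(B,h).
      If it returns a basis B', verify B' ≺ B.
      Otherwise choose W ∈ L with v_W predicted to satisfy
        B and h, and verify these d+1 tests.

    Case 3: The oracle accepts.
      If for some W ∈ L it is predicted that v_W satisfies B
        and that c v_W > c v_B, verify these d+1 tests.
      Otherwise add B to Y.

  B := LOWEST(K).
  Verify "v_B violates h" for every h ∈ K.
  Verify "c v_B > c v_W" for every W ∈ Y.
  If c v_B ≤ c v_W for some W ∈ Y, RETURN v_W and B.
  Otherwise choose h ∈ K violated by v_B, and call PIVOT(B,h).
    If it returns a basis B', verify B' ≺ B.
    Otherwise RETURN its certificate of emptiness.

end.
```

Figure 1: Optimizing from a table of predictions.

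An *answer* is one of the following:

- a certificate that $d+1$ members of $K$ have no common solution;
- an accepted point $v_W$ and a basis $B$ formed from $K$, with $cv_B\le cv_W$.

In the second case, Lemma 2.1(a) shows that no solution of $K$ is better than $v_W$. Neither kind of answer relies on an unverified prediction.

**Lemma 2.3** *For every table $\pi$, ATTEMPT returns an answer or reports a mistake. It uses $O(d\ell)$ tests, pivots and oracle calls.*

*Proof:* The true relation $\prec$ is irreflexive and transitive. Hence, if the first step verifies anything, it finds a mistake. Otherwise the minimal states required by LOWEST exist.

Consider an iteration of the loop. The set $G$ contains the box inequalities, since no live vertex is predicted to violate them. Moreover, for any $d+1$ members of $G$, more than half of the live states are predicted to satisfy all of them.

In Case 1, at least a fraction $1/(2d+2)$ of the states leave $L$.

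Case 2 always ends in a mistake. If PIVOT returns $B'$, then $B'$ is formed from $G$, and $B'\prec B$ is true. By the choice of $B$, it was predicted to be false. If PIVOT certifies emptiness, then a suitable $W$ exists by the property of $G$ just noted. The point $v_W$ cannot really satisfy all $d+1$ inequalities.

In Case 3, a state $W$ with the stated predictions yields a mistake, by Lemma 2.1(a). If there is no such state, then every live state predicted to satisfy $B$ leaves $L$. These are more than half of the live states.

Initially $|L|\le2^\ell$, so there are $O(d\ell)$ iterations. In particular, $|K|+|Y|=O(d\ell)$.

Suppose that the loop ends and the subsequent verifications find no mistake. The final basis $B$ is not live, and all tests that define its liveness have been verified. So either $cv_B\le cv_W$ for some $W\in Y$, which is an answer, or $v_B$ violates a member of $K$. In the latter case PIVOT gives a certificate of emptiness, or a basis formed from $K$ that contradicts the predicted minimality of $B$. ∎

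**Theorem 2.4** *Given an oracle of complexity $r$, an answer can be found with $O(nd^3r^2\log^2r)$ oracle calls and $O(nd^4r^3\log^2r)$ operations.*

*In particular, let $\mathcal P\subseteq\mathbf R^d$ lie in the box. Suppose that the oracle accepts only points of $\mathcal P$ and returns only inequalities valid for $\mathcal P$. Then within these bounds we find a point maximizing $cx$ over $\mathcal P$ together with a dual certificate, or a certificate that $\mathcal P$ is empty.*

*Proof:* Let $S$ be the set of realizable tables that agree with the true outcomes of all mistakes reported so far. Let $\pi$ predict each test by a majority vote of $S$, with ties broken arbitrarily, and run ATTEMPT($\pi$). Repeat until an answer is returned.

Each mistake removes at least half of $S$, and the correct table is never removed. By Lemma 2.2, there are $O(ndr\log r)$ attempts. By Lemma 2.3, each consists of $O(d^2r\log r)$ steps, and each step takes $O(dr)$ operations. ∎

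As described, the controller stores exponentially large tables. This can be avoided.

**Theorem 2.5** *The bounds of Theorem 2.4 are attained by a deterministic controller that uses space polynomial in $n$, $d$ and $r$. If $\mathrm P=\mathrm{PSPACE}$, they are attained by a polynomial-time controller.*

*Proof:* Consider the following game. In each move the controller names a test, a call of PIVOT, or a state whose vertex is submitted to the oracle. An adversary announces the outcome, which for an oracle call is "accept" or a member of $\mathcal H$. Moves and outcomes are strings of polynomial length.

A history is *consistent* if some data vector with $c\ge0$ and $\Omega>0$ gives all the announced outcomes of tests and pivots, and makes every returned inequality violated by its query. The controller wins when the history is inconsistent or exhibits an answer.

Whether a history exhibits an answer can be read from its moves and outcomes. To decide consistency, enumerate the outcomes of the comparisons inside the subroutines, and introduce a variable for each intermediate value. This gives polynomial-size sentences in the existential theory of the reals, which is decidable in polynomial space [3].

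The proof of Theorem 2.4 assumes nothing about the oracle except that it returns violated members of $\mathcal H$. It therefore gives a strategy that wins within $O(nd^3r^2\log^2r)$ moves. Depth-first search of the game tree finds, in polynomial space, a move that preserves a win within the remaining number of moves. On actual data the history stays consistent, so the game ends with an answer. If $\mathrm P=\mathrm{PSPACE}$, each move can be computed in polynomial time. ∎

**Remark:** The same proofs apply if $\mathcal H$ is restricted to division-free programs of formal degree at most $D$, where constants count as having degree one. For rational data, their values have length polynomial in $r$, $D$ and the input length. Gaussian elimination preserves this property [6]. So if the oracle returns such programs with $D$ polynomially bounded, all numbers in the algorithm have polynomial length.

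## 3 Applications to Linear Separation Algorithms

Theorem 2.4 applies directly when the oracle selects a path, a cut or a similar object, and the inequality is computed from that object and the data. It does not matter how the selection is made. In this section we treat the setting of [15], where the algorithm returns only a direction and no bounding box is given.

Let $\mathcal P\subseteq\mathbf R^d$ be closed and convex. A *separation algorithm* takes the data and a point $z$. It accepts if $z\in\mathcal P$. Otherwise it returns a row vector $g$ with $gx<gz$ for all $x\in\mathcal P$.

We call the algorithm *linear* if it never multiplies two values that depend on $z$, never divides by such a value, and lets $g$ depend on $z$ only through the outcomes of comparisons. Its arithmetic on the data is unrestricted. Real constants that it uses are counted as data.

**Theorem 3.1** *Suppose that a closed convex set $\mathcal P\subseteq\mathbf R^d$ has a linear separation algorithm that uses at most $t\ge n$ operations. With $(dt)^{O(1)}$ operations, including those in the runs of this algorithm, one can find a point maximizing $cx$ over $\mathcal P$, or conclude that the problem is infeasible or unbounded. The exponent is an absolute constant. The additional Boolean work takes polynomial space, and polynomial time if $\mathrm P=\mathrm{PSPACE}$.*

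*Proof:* Take $V=\mathbf R^3$. We regard $(\alpha,\beta,\gamma)$ as $\alpha\Omega+\beta+\gamma\epsilon$, where $\Omega$ is very large and $\epsilon$ is very small. By linearity, the separation algorithm can be run on a point $z\in V^d$ with $O(t)$ operations. We use it to build an oracle.

Suppose that it rejects a point $z$ of the box and returns $g$. Each comparison in this run tests the sign of an affine function of $z$. Recording the run gives one program of length $O(dt)$ for $g$ and for the coefficients of all these functions. Let $C$ be the set on which the functions have the recorded signs. Let $\bar C$ be obtained by making the strict inequalities weak.

Minimize $gx$ over the intersection of $\bar C$ with the box. For this we use Theorem 2.4, with $g$ appended to the data and with an oracle that checks the inequalities one by one. The problem is feasible, since $z$ is a solution. We obtain a minimizer $u$ and a basis $B$, formed from inequalities of $\bar C$ and the box, such that
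$$
\mu:=gv_B=gu\le gz.
$$
The value $\mu$ has no $\epsilon$-component, and it has a program of length $O(dt+d^3)$ over the original data. Our oracle returns
$$
gx\le\mu\quad\text{if }\mu<gz,
\qquad\qquad
gx\le\mu-\epsilon\quad\text{if }\mu=gz.
$$
In both cases $z$ violates the inequality. We have an oracle of complexity $O(dt+d^3)$, and we apply Theorems 2.4 and 2.5 to it. The total number of operations is $(dt)^{O(1)}$.

It remains to interpret the answer. The run involves finitely many triples. Substituting a sufficiently large real $\Omega$ and a sufficiently small real $\epsilon>0$ preserves all their signs.

Consider a returned inequality after this substitution. Every point of the segment from $z$ to $u$, except possibly $u$, lies in $C$. All such points are rejected with the same direction $g$. Passing to the limit gives $gx\le\mu$ on $\mathcal P$. If $\mu=gz$, then $gx<\mu$ on $\mathcal P$. The part $\mathcal P_\Omega$ of $\mathcal P$ inside the box is compact, so in that case $gx\le\mu-\epsilon$ holds on $\mathcal P_\Omega$ for small $\epsilon$. Thus, for each large $\Omega$, all returned inequalities are valid for $\mathcal P_\Omega$ once $\epsilon$ is small enough.

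If the answer is a certificate of emptiness, then $\mathcal P_\Omega$ is empty for all large $\Omega$, and so is $\mathcal P$.

Otherwise write the accepted point as $\Omega v_1+v_0+\epsilon v_2$. Letting $\epsilon$ tend to zero shows that $\Omega v_1+v_0$ is optimal over $\mathcal P_\Omega$ for all large $\Omega$. The optimum cannot decrease with $\Omega$, so $cv_1\ge0$. If $cv_1>0$, the problem is unbounded.

If $cv_1=0$, the optimal value is $cv_0$. Set $\Omega^*=1+\sum|\beta/\alpha|$, where the sum is over the triples with $\alpha\ne0$ whose signs were tested in the accepting run. The real point $\Omega^*v_1+v_0+\epsilon v_2$ is accepted for all small $\epsilon>0$. Hence $\Omega^*v_1+v_0$ lies in $\mathcal P$ and is optimal. ∎

In [15], the fixed-dimensional theorem is used to add a constant number of rows and columns to a linear program. When only operations are counted, their number can be arbitrary, and the original set can be given implicitly.

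**Corollary 3.2** *Let $\mathcal P$ be as in Theorem 3.1. For arbitrary real $A$, $M$, $b$, $p$ and $c'$, the problem*
$$
\max\{c'y: Ay\le b,\ My+p\in\mathcal P\}
$$
*can be solved with a number of operations polynomial in $t$ and the dimensions of $A$ and $M$.*

*Proof:* Check $Ay\le b$ directly. Then run the separation algorithm on $My+p$, and replace a returned direction $g$ by $gM$. This is a linear separation algorithm for the feasible set. ∎

The reduction also works in the other direction.

**Theorem 3.3** *Let $\mathcal P\subseteq\mathbf R^d$ be a nonempty polytope. Suppose that an oracle returns, for each real objective function, an optimal point of $\mathcal P$ together with a program of length at most $r$ that computes this point from the data alone. Then any point $z$ can be separated from $\mathcal P$, or shown to lie in it, with $(ndr)^{O(1)}$ calls and operations and a polynomial-space controller.*

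*Proof:* Append $z$ to the data. Maximize $wz-\gamma$ over the points $(w,\gamma)\in[-1,1]^{d+1}$ that satisfy $wx\le\gamma$ for all $x\in\mathcal P$. One call of the optimization oracle either accepts $(w,\gamma)$ or gives a described inequality that it violates. So Theorems 2.4 and 2.5 apply. The maximum is positive exactly when $z\notin\mathcal P$, and a maximizer is then a separating inequality. ∎

## 4 Unrestricted Separation Algorithms

In Theorem 2.4 the coefficients of an inequality are computed from the data alone. We now show that the theorem fails if they may also be computed from the query point. Irrational optima would give a trivial counterexample. In ours, the polytope has integer vertices for every integer input. The operations allowed are the same as before; in particular, rounding is not among them.

For integers $u$ and $v$, define
$$
I(u,v)=\{x\ge0:2x^2\le u+1\}
\quad\text{if } u\ge1,\ v\ge0 \text{ and } u^2-32v^2=1,
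$$
and let $I(u,v)=[0,1]$ otherwise.

The fundamental solution of this Pell equation is $17+3\sqrt{32}=(3+2\sqrt2)^2$. Its nonnegative solutions are therefore
$$
u=\frac{\lambda^2+\lambda^{-2}}2,\qquad
v=\frac{\lambda^2-\lambda^{-2}}{2\sqrt{32}},\qquad
\lambda=(3+2\sqrt2)^k,\quad k\ge0. \tag{1}
$$
The number $p=(\lambda+\lambda^{-1})/2$ is a positive integer, and $u=2p^2-1$. Thus $I(u,v)=[0,p]$.

**Theorem 4.1** *The intervals $I(u,v)$ have a strongly polynomial separation algorithm that returns a violated valid inequality. No algorithm maximizes $x$ over all of them with a bounded number of operations, whatever its controller.*

*Proof:* The conditions on $u$ and $v$ can be checked with a constant number of operations, and separation is trivial if they fail. Otherwise put $m=(u+1)/2$. If $z<0$, return $x\ge0$. If $z>0$ and $z^2>m$, return $x\le(z+m/z)/2$. This inequality is valid because its right-hand side is at least $\sqrt m$, and $z$ violates it. In all other cases accept.

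Suppose that optimization takes a bounded number of operations. Then infinitely many of the inputs (1) follow the same computation path. On this path the output is a rational function of $u$ and $v$. Hence some rational function $R$ satisfies $R(\lambda^2)=(\lambda+\lambda^{-1})/2$ for infinitely many $\lambda$, and therefore identically. This is impossible, since the left side is an even function of $\lambda$ and the right side is odd and nonzero. ∎

There is evidence that even the decision problem is hard when the dimension varies. The $\tau$-conjecture of Shub and Smale [17] concerns nonzero univariate integer polynomials computed from the variable and $1$ by division-free programs. It states that the number of integer roots is bounded by a polynomial in the length of the program.

**Theorem 4.2** *Suppose that $T$ operations, with constants $0$ and $1$, suffice to decide whether a product of $d$ intervals $I(u_j,v_j)$ contains a point with $\sum_jx_j\ge b$. Here the rational threshold $b$ is given as a single number. Then some nonzero integer polynomial with at least $2^d$ integer roots has a division-free program of length $O(d(T+d))$. Consequently, the $\tau$-conjecture implies $T=2^{\Omega(d)}$.*

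*Proof:* Take inputs of the form (1), with parameters $\lambda_j$ and endpoints $p_j$, and let $b=\sum_jp_j$. Write each compared number as a quotient of integer polynomials in the inputs. These have division-free programs of length $O(T)$, and the denominators are nonzero at the given input.

The answer changes when $b$ is increased slightly. So some numerator $F$ vanishes at this input but is not identically zero as a polynomial in $b$.

Only finitely many polynomials $F$ arise in this way. Substitute (1) and $b=\sum_j(\lambda_j+\lambda_j^{-1})/2$ into each of them. The product of the resulting Laurent polynomials vanishes on a product of infinite sets. Hence one of them vanishes identically; fix the corresponding $F$. Replacing $\lambda_j$ by $-\lambda_j$ preserves $u_j$ and $v_j$ and negates $p_j$. Therefore $F$ vanishes at all the values $b=\sum_j\pm p_j$.

Regard $F$ as a polynomial in $b$ whose coefficients are Laurent polynomials in the $\lambda_j$. Multiply a nonzero coefficient by all pairwise differences of the $2^d$ signed sums. The product is a nonzero Laurent polynomial with exponents of absolute value $2^{O(T+d)}$. It is therefore nonzero for some choice of exponents $k_j\le2^{O(T+d)}$ in (1).

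For this choice, each pair $(u_j,v_j)$ is computed by repeated squaring in $O(T+d)$ steps. Substituting these integers into $F$ gives the required polynomial in $b$. ∎
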